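# Hallucinations in Inverse Problems: Decoder-Free Conditions and the Optimal Sample Size for Verifying Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iagaru, Gottschling, Hansen and Garnier characterised when a given decoder hallucinates, and located the size of unavoidable hallucinations within a factor of two using diameters of feasible sets. We give a necessary and sufficient condition that involves no decoder, is checked on a finite data set, and determines this size to any prescribed accuracy outside a fraction $\alpha$ of the signals. It applies to every seminorm, bounded model set, continuous forward map and data distribution. For $n$ measurements it needs of order $n^{1-1/k}/\alpha$ samples, where $k$ is an approximate Helly number of the problem. When the feasible sets are disjoint and share this number, no procedure can use fewer. We also determine the dimension-free exponents. For the $\ell^1$ loss on a box, the factor two costs $n^{1/2}$ samples, while any factor between $8/5$ and $2$ costs $n^{3/4}$. For Euclidean losses and arbitrary model sets, the barrier is $\sqrt2$ rather than $2$.

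## 1 Introduction

Learned reconstruction methods can return convincing images with details that the imaged object does not have. It matters whether a better method would remove these details or whether the measurement process forces them. We study this question for the problem of recovering $x$ from

$$y=f(x)+e,\qquad x\in\mathcal M_1,\quad e\in\mathcal E,\tag{1.1}$$

where $\mathcal M_1$ is the set of realistic signals and $\mathcal E$ is a ball of noise vectors.

Iagaru, Gottschling, Hansen and Garnier [1] formalise hallucination as *detail transfer*. Their necessary and sufficient conditions [1, Theorem 3.2] concern the outputs of one given decoder, and so do not say whether another decoder could do better. For that question they use the set $F_y$ of signals compatible with $y$. For realistic, consistent, single-valued decoders, hallucinations of size below $\frac12\operatorname{diam}F_y$ must occur, and those of size above $\operatorname{diam}F_y$ cannot [1, Theorem 3.6 and Remark 3.4].

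Two gaps remain. First, the diameter decides nothing between these two values. Second, a finite data set approximates the diameter only from below [1, Theorem 3.9], so it does not certify that any hallucination is avoidable. We address both gaps and determine how much data this takes.

### 1.1 Related Work

Sufficient conditions for detail transfer go back to [2]. Kernel sizes bound the optimal worst-case and average errors within a factor of two [3, 4]. That the optimal worst-case error is a Chebyshev radius is classical in optimal recovery [5]. Higher-order conflicts between data points also govern the optimal loss in robust classification [6].

Approximating a radius by the radii of small subsets is the core-set problem. The sharp Euclidean constants for unrestricted centres are due to Henk [7] and Brandenberg and König [8], and the two-point constants in $L^q$ are Jung constants [9]. Carmel, Guo, Jiang and Krauthgamer [10] obtain dimension-free subsets in $\ell^1$. We need the exact $\ell^1$ constants, which we have not seen elsewhere, and we must also treat centres confined to non-convex sets.

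Testing whether data fit in balls was introduced in [12] and linked to Helly-type theorems in [13, 14]. For clustering without a gap in the radius, [15] proves lower bounds nearly linear in the number of balls. In our problem each ball is assigned to a feasible set, and the exponent depends on the gap.

Several ingredients of our proofs are borrowed. The exponent $1-1/k$ for finding $k$-point witnesses appears in sample-based testing [16]. We also use mistake bounds [17], the radius-growth argument of [11], online gradient descent [18], Maurey's sampling argument, and lower bounds by moment matching [19].

### 1.2 Contributions

Fix $n$ measurements and an unknown distribution of signals. Let $H_\alpha$ be the smallest hallucination size that a decoder can achieve outside a fraction $\alpha$ of the signals. An *$\eta$-witness* is a finite set of signals that share a measurement and whose radius about the best admissible reconstruction exceeds $\eta$. The formal statements are in §3.

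**Main result 1.1 (Necessary and Sufficient Conditions on Finite Data – Theorem 3.2).** *For every problem (1.1) and all $0<\eta<\eta'$ there is an integer $k$, bounded independently of $n$, for which a random data set of size $O(n^{1-1/k}/\alpha)$ satisfies, with high probability,*

$$H_\alpha>\eta'\ \Longrightarrow\ \text{the data contain an $\eta$-witness with at most $k$ points}\ \Longrightarrow\ H_0>\eta .$$

*If the feasible sets are disjoint and each requires $k$-point witnesses, every test needs this many samples.*

**Main result 1.2 (The Cost of Improving the Factor Two – Theorems 3.4 and 3.5).** *Uniformly in the dimension, the optimal sample size for deciding the hallucination size within a factor $c$ grows with $n$ as follows.*

| Loss and model set | Factor $c$ | Optimal order |
|---|---|---|
| arbitrary | $c\ge2$ | $n^{1/2}$ |
| $\ell^1$, box | $8/5<c<2$ | $n^{3/4}$ |
| $\ell^1$, box | $16/11<c<8/5$ | $n^{5/6}$ |
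| Euclidean, convex | $c>\sqrt2$ | $n^{1/2}$ |
| Euclidean, convex | $\sqrt{\frac k{k-1}}<c<\sqrt{\frac{k-1}{k-2}}$ | $n^{1-1/k}$ |

*For Euclidean losses and arbitrary model sets, an exponent below one that is valid for all $\alpha$ exists when $c>\sqrt2$ and does not exist when $c<\sqrt2$.*

Corollary 3.6 shows that the same exponents occur for every linear forward map with a large enough kernel. The resulting method is described in §4, and the proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem Outline

We keep the assumptions of [1], viewing complex spaces as real ones. The space $\mathcal X=\mathbb R^{d_1}$ carries a seminorm $\|\cdot\|$, and $\mathcal Y=\mathbb R^{d_2}$ carries a norm. The set $\mathcal M_1\subset\mathcal X$ is non-empty and bounded, $f:\mathcal X\to\mathcal Y$ is continuous, and $\mathcal E$ is the open ball of radius $\epsilon$ about $0$. For $y\in\mathcal M_2=f(\mathcal M_1)+\mathcal E$, the feasible set is

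$$F_y=\{x\in\mathcal M_1:\ y-f(x)\in\mathcal E\}.$$

A decoder $\phi$ assigns a non-empty compact set $\phi(y)\subset\mathcal X$ to each $y\in\mathcal M_2$. We write $d(A,x)=\sup_{u\in A}\|u-x\|$.

We treat two classes of decoders together. For *realistic* decoders put $Z_y=\mathcal M_1$. For *realistic and consistent* decoders put $Z_y=F_y$. Fix either class, and call $\phi$ *admissible* if $\phi(y)\subset Z_y$ for all $y$.

A seminorm is *Euclidean* if it equals $|Ax|_2$ for a matrix $A$. It is *weighted $\ell^q$* if it equals $(\sum_iw_i|x_i|^q)^{1/q}$, with $w_i\ge0$ and $1\le q<\infty$. The region-of-interest losses in the experiments of [1] are weighted $\ell^1$. A *box* is a product of bounded intervals. We let $P(\tau)<\infty$ be the largest number of points of $\mathcal M_1$ with pairwise distances greater than $\tau$.

### 2.2 Definitions

**Definition 2.1 (Detail Transfer [1, Definition 2.5]).** A decoder $\phi$ *hallucinates* $x_{det}$ of size $\eta>0$ on $x\in\mathcal M_1$ for $\mathcal V\subset\mathcal E$ if $x+x_{det}\in\mathcal M_1$, if $x+x_{det}\in\phi(f(x)+e_0)$ for some $e_0\in\mathcal V$, and if

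$$d(\phi(f(x)+e),x+x_{det})\le\eta\le d(\phi(f(x)+e),x)\qquad\text{for all }e\in\mathcal V.$$

We say that this happens *at* $y=f(x)+e_0$.

A single-valued admissible decoder hallucinates with size $\eta$ on $x$ at $y$ exactly when

$$x\in F_y\quad\text{and}\quad\|\phi(y)-x\|\ge\eta.\tag{2.1}$$

For sufficiency, take $x_{det}=\phi(y)-x$ and $\mathcal V=\{y-f(x)\}$.

**Definition 2.2 (Radii and Witnesses).** For $S\subset F_y$, with the convention $r_y(\emptyset)=0$, let

$$r_y(S)=\inf_{z\in Z_y}\sup_{x\in S}\|x-z\|,\qquad r_{y,k}(S)=\sup_{W\subset S,\ |W|\le k}r_y(W).$$

An *$\eta$-witness at $y$* is a finite set $W\subset F_y$ with $r_y(W)>\eta$. The *Helly profile* at $y$ is

$$\rho_k(y,\eta)=\sup\{r_y(S):\ S\subset F_y\text{ finite},\ r_{y,k}(S)\le\eta\}.$$

When the centre may range over all of $\mathcal X$, we write $\operatorname{rad}$ and $\operatorname{rad}_k$ in place of $r_y$ and $r_{y,k}$.

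Since $F_y\subset Z_y$, we have

$$\tfrac12\operatorname{diam}S\le r_{y,2}(S)\le r_{y,3}(S)\le\dots\le r_y(S)\le\operatorname{diam}S.\tag{2.2}$$

A maximal subset $T\subset S$ with pairwise distances greater than $\tau$ satisfies

$$|T|\le P(\tau),\qquad r_y(T)\ge r_y(S)-\tau.\tag{2.3}$$

The profile is non-increasing in $k$, and (2.2) and (2.3) give

$$\rho_1=r_y(F_y),\qquad\rho_2\le2\eta,\qquad\rho_k\le\eta+\tau\quad\text{for }k\ge P(\tau).\tag{2.4}$$

As in [1], the data consist of distinct measurements $y_1,\dots,y_n\in\mathcal M_2$ and independent signals $X_1,\dots,X_N$ with a common Borel law $\mu$ on $\mathcal M_1$. We abbreviate the subscript $y_j$ to $j$ and put $F_j^N=F_j\cap\{X_1,\dots,X_N\}$. The sets $F_j$ may overlap arbitrarily.

**Definition 2.3 (Hallucination Thresholds).** For $0\le\alpha<1$, let $H_\alpha=H_\alpha(\mu)$ be the infimum of all $\eta>0$ for which some single-valued admissible decoder satisfies

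$$\mu\Big(\bigcup_{j=1}^n\{x\in F_j:\ \|\phi(y_j)-x\|\ge\eta\}\Big)\le\alpha.$$

The empirical thresholds are $\widehat H_k=\max_jr_{j,k}(F_j^N)$ and $\widehat H=\max_jr_j(F_j^N)$.

By (2.1), this union is the set of signals on which $\phi$ hallucinates with size $\eta$ at a listed measurement. If $\mu$ charges every non-empty relatively open set, as assumed in [1, Theorem 3.9], then $H_0=\max_jr_j(F_j)$. We make no assumption on $\mu$.

**Definition 2.4 (Tests).** Fix $\alpha,\beta\in(0,1)$. An *$(\eta,\eta')$-test* is a possibly randomised procedure that knows everything except $\mu$ and observes $X_1,\dots,X_N$. It must raise an alarm with probability at most $\beta$ whenever $H_0(\mu)\le\eta$, and with probability at least $1-\beta$ whenever $H_\alpha(\mu)>\eta'$.

Our sample sizes are multiples of

$$\Lambda_k=\Lambda_k(n)=\frac{n^{1-1/k}L^{1/k}+L}{\alpha},\qquad L=\lceil\log(3/\beta)\rceil.$$

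## 3 Main Results

### 3.1 Necessary and Sufficient Conditions for Unavoidable Detail Transfer

We begin with a single measurement. The equivalence below is the radius principle of optimal recovery [5], expressed through Definition 2.1.

**Proposition 3.1 (Witnesses Characterise Unavoidable Detail Transfer).** *For $y\in\mathcal M_2$ and $\eta>0$, the following are equivalent.*

1. *For some $\eta_1>\eta$, every single-valued admissible decoder hallucinates with size $\eta_1$ at $y$.*
2. *$r_y(F_y)>\eta$.*
3. *There is an $\eta$-witness $W$ at $y$.*

*Any such $W$ has two further properties.*

- *(a) An admissible decoder with $d(\phi(y),z)\le\eta$ for some $z\in\phi(y)$ hallucinates with size $\eta$ on a point of $W$.*
- *(b) For every random reconstruction $\zeta\in Z_y$, some $x\in W$ satisfies $\mathbb P(\|\zeta-x\|>\eta)\ge1/|W|$.*

Theorem 3.6 of [1] follows from the case $|W|=2$ of (a). Either of its hypotheses at $y$ supplies such a point $z$, and $\eta<\frac12\operatorname{diam}F_y$ supplies a two-point witness. The diameter alone cannot give more: $r_y(F_y)$ is half the diameter when $Z_y=F_y$ is a segment, and the whole diameter when it is a pair.

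Our main theorem says when a witness must appear in the data.

**Theorem 3.2 (Necessary and Sufficient Conditions on Finite Data).** *Let $0<\eta<\eta'$, $\tau>0$ and $k\ge2$.*

*(i) **(Sufficiency)** Almost surely $\widehat H\le H_0$. In particular, an $\eta$-witness in some $F_j^N$ implies $H_0>\eta$.*

*(ii) **(Necessity)** Suppose that $\rho_k(y_j,\eta)\le\eta'-\tau$ for all $j$, and that*
$$N\ge8\,(P(\tau)+1)\,\Lambda_k.$$
*If $H_\alpha>\eta'$, then with probability at least $1-\beta$ some $F_j^N$ contains an $\eta$-witness with at most $k$ points. Hence raising an alarm when $\widehat H_k>\eta$ is an $(\eta,\eta')$-test.*

*(iii) **(Optimality)** Suppose that $n\ge2$, that the $F_j$ are pairwise disjoint, and that $\rho_{k-1}(y_j,\eta)>\eta'+\tau$ for all $j$. If $\alpha\le\alpha_0$ and $\beta\le1/16$, every $(\eta,\eta')$-test needs $N\ge c_0\Lambda_k$. The constants $\alpha_0,c_0>0$ depend only on $k$ and $P(\tau)$.*

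By (2.4), the hypothesis on $\rho_k$ in (ii) always holds with $\tau=(\eta'-\eta)/2$ and $k=\max\{2,P(\tau)\}$. The theorem therefore applies to every problem of §2.1, however close $\eta'$ is to $\eta$.

Suppose now that the $F_j$ are disjoint and share one profile. Every $\eta'\in(\eta,\rho_1)$ other than the values $\rho_k$ lies in exactly one interval $(\rho_k,\rho_{k-1})$. For this $k$, parts (ii) and (iii) match simultaneously in $n$, $\alpha$ and $\beta$.

### 3.2 Dimension-Free Bounds on Detail Transfer

For the usual losses, the packing number can be removed. Let $\xi$ be a non-constant real random variable with finitely many values, and let $\xi_1,\xi_2,\dots$ be independent copies. For $k\ge2$ define

$$V_k(\xi)=\mathbb E\min_t\frac1k\sum_{l=1}^k|\xi_l-t|^q,\qquad V_\infty(\xi)=\min_t\mathbb E|\xi-t|^q,\qquad\kappa_{k,q}=\sup_\xi\Big(\frac{V_\infty(\xi)}{V_k(\xi)}\Big)^{1/q},$$

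and put $\kappa_{1,q}=\infty$.

**Proposition 3.3 (Sharp Witness Constants).** *For $k\ge2$, the number $\kappa_{k,q}$ is the least constant $\kappa$ such that $\operatorname{rad}(S)\le\kappa\operatorname{rad}_k(S)$ for all finite sets $S$ and all weighted $\ell^q$ seminorms, in all dimensions. With $m=\lfloor k/2\rfloor$,*

$$\kappa_{k,2}=\sqrt{\frac k{k-1}},\qquad\kappa_{k,1}=\Big(1-4^{-m}\binom{2m}m\Big)^{-1}.$$

The Euclidean value is that of [7, 8]. For $k=2,3,4,\dots$ the $\ell^1$ values are $2,2,\frac85,\frac85,\frac{16}{11},\frac{16}{11},\dots$

Let $\delta_q(\tau)$ denote the modulus of convexity of $L^q$. Thus $\|a\|,\|b\|\le1$ and $\|a-b\|\ge\tau$ imply $\|\frac{a+b}2\|\le1-\delta_q(\tau)$. It is positive for $1<q<\infty$ [21], and $\delta_2(\tau)\ge\tau^2/8$.

**Theorem 3.4 (Two-Sided Bounds from Finite Data).** *Let $k\ge2$ and $0<\tau\le1$, and take $c$ and $D$ from a row that applies.*

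| | Seminorm | Sets $Z_j$ | $c$ | $D$ |
|---|---|---|---|---|
| A | arbitrary, with $k=2$ | arbitrary | $2$ | $2$ |
| B | Euclidean | arbitrary | $\sqrt{2k/(k-1)}+\tau$ | $1+\lceil2k/\tau^2\rceil$ |
| C | Euclidean | convex | $(1+\tau)\kappa_{k,2}$ | $2+\lceil8/\tau^2\rceil$ |
| D | weighted $\ell^q$, $q>1$ | boxes | $(1+\tau)\kappa_{k,q}$ | $2+\lceil1/\delta_q(\tau)\rceil$ |
| E | weighted $\ell^1$ | boxes | $(1+\tau)\kappa_{k,1}$ | $1+\lceil2/\tau\rceil^2$ |

*If $N\ge8D\Lambda_k$, then for every $\mu$, with probability at least $1-\beta$,*

$$H_\alpha/c\ \le\ \widehat H_k\ \le\ \widehat H\ \le\ H_0.$$

*In row A the first inequality can be strengthened to $H_\alpha\le\max_j\operatorname{diam}F_j^N$.*

Row A turns the empirical diameters of [1] into a certified upper bound. Row B holds for nonlinear $f$, non-convex $\mathcal M_1$ and consistent decoders. There, triples already replace the factor $2$ by $\sqrt3+\tau$.

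### 3.3 The Optimal Cost of Computing the Bounds

Fix $c>1$ and a family of problems of unrestricted dimension. Let $N^*$ be the least $N$ for which an $(\eta,c\eta)$-test exists for every problem in the family, every list of $n$ measurements and every $\eta>0$.

**Theorem 3.5 (Optimal Dimension-Free Sample Sizes).** *Let $k\ge2$, $n\ge2$, $\beta\le1/16$ and $\alpha\le\alpha_0$. The number $\alpha_0>0$ and the implied constants depend only on $c$, $k$ and $q$.*

*(i) For the family of all problems and $c\ge2$, we have $N^*\asymp\Lambda_2$.*

*(ii) For the families of rows C (with $q=2$), D and E, we have $N^*\asymp\Lambda_k$ whenever $\kappa_{k,q}<c<\kappa_{k-1,q}$.*

*(iii) For Euclidean seminorms and arbitrary model sets, $N^*\lesssim\Lambda_k$ if $c>\sqrt{2k/(k-1)}$. If $c<\sqrt2$, then $N^*\gtrsim\Lambda_k$ for every $k$.*

*(iv) For weighted $\ell^1$ seminorms and arbitrary model sets, if $c<2$, then $N^*\gtrsim\Lambda_k$ for every $k$.*

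The lower bounds do not require a specially chosen forward map.

**Corollary 3.6 (Undersampled Linear Problems).** *Let $f$ be linear, with rank $s\ge1$ and kernel of dimension $d_0$. Let $\|\cdot\|$ be the Euclidean norm, and let $\mathcal M_1$ be convex and contain a ball of radius $3\eta$. Let $y_1,\dots,y_n$ be a maximal $\epsilon/3$-separated subset of $f(\mathcal M_1)$. Suppose that $k\ge3$ and*

$$\frac k{k-1}<c^2<\frac{k-1}{k-2}\cdot\frac{d_0}{d_0+1}.$$

*For fixed $\beta\le1/16$ and all small enough $\epsilon$ and $\alpha$, the optimal sample size of an $(\eta,c\eta)$-test is $\Theta(\epsilon^{-s(1-1/k)}/\alpha)$, with constants independent of $\epsilon$ and $\alpha$.*

## 4 A Method for Certifying Hallucination Sizes

First sort the data into the sets $F_j^N$, as in [1, Algorithm 1]. Then compute their radii rather than their diameters, and report the largest radius $\widehat H$. There is no need to enumerate subsets, because $\widehat H$ satisfies the guarantee for each $k$.

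Every single-valued admissible decoder hallucinates with any size up to $\widehat H$ on one of the data points. Conversely, under Theorem 3.4 and with confidence $1-\beta$, any size above $c\widehat H$ is avoidable outside a set of mass $\alpha$.

In rows C–E the radius is that of a smallest enclosing ball. It is given by a convex program in the data alone, which is a linear program when $q=1$. Row A needs only pairwise distances. Row B and Theorem 3.2 require optimisation over $Z_j$.

**Remark 4.1 (All Measurements at Once).** Let $0<\epsilon'<\epsilon$, and let the $y_j$ form an $(\epsilon-\epsilon')$-net of the measurements at noise level $\epsilon'$. The feasible set of $y$ at that level lies in $F_{j(y)}$, where $y_{j(y)}$ is a nearest net point. The guarantee for $\phi$ therefore holds for the realistic decoder $y\mapsto\phi(y_{j(y)})$ simultaneously for all noise vectors of norm below $\epsilon'$. In the consistent class, its residual is below $2\epsilon-\epsilon'$. For $\epsilon'=\epsilon/3$, an $\epsilon/3$-net of $f(\mathcal M_1)$ suffices.

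## 5 Discussion

Since $\Lambda_k=o(n)$, the certificate can be valid when almost all the sets $F_j^N$ are empty. This is possible because it concerns the population of signals. It shows that a good decoder exists, but it neither constructs one nor vouches for an individual reconstruction.

The exceptional mass $\alpha$ cannot be removed, since the lower bounds grow like $1/\alpha$. Corollary 3.6 shows that exponential dependence on the rank is also unavoidable without assumptions on $\mu$.

We have not optimised the constants, and in general we do not determine the sample size at the break points $c=\kappa_{k,q}$. For row B we identify the limiting factor $\sqrt2$, but not the exact break points. Particular problems with heavily overlapping feasible sets may need fewer samples than our upper bounds require.

## 6 Conclusion

Up to an arbitrarily small gap in size and an arbitrarily small exceptional mass, hallucinations are unavoidable exactly when a random data set contains a small witness. The number of points that a witness needs determines the optimal size of that data set. The diameter bounds of [1] correspond to the two-point case.

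## Appendix: Proofs

### A.1 Proof of Proposition 3.1

Every $z\in Z_y$ is the value at $y$ of some single-valued admissible decoder. So statement 1 and (2.1) give $r_y(F_y)\ge\eta_1$, which yields statement 2. Statement 2 implies statement 3 by (2.3). Statement 3 implies statement 1 with $\eta_1=r_y(W)$.

Each $z\in Z_y$ is farther than $\eta$ from some $x\in W$. Taking $x_{det}=z-x$ and $\mathcal V=\{y-f(x)\}$ proves (a). The same fact gives $\sum_{x\in W}\mathbb P(\|\zeta-x\|>\eta)\ge1$, which proves (b). ∎

### A.2 Finding Witnesses in a Sample

A *rule* at $y_j$ is a family of Borel maps giving an answer $z(x_1,\dots,x_t)\in\overline{Z_j}$ to every finite, possibly empty, list in $F_j$. A list $x_1,\dots,x_D$ *defeats* the rule at level $\eta'$ if

$$\|x_t-z(x_1,\dots,x_{t-1})\|>\eta'\qquad(1\le t\le D).$$

The *centre* of a non-empty list is the lexicographically smallest minimiser of $\max_t\|x_t-z\|$ over the compact set $\overline{Z_j}$. This is a Borel choice, and the minimum equals $r_j$ of the list. All our rules answer the empty list with an arbitrary fixed point of $Z_j$.

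**Lemma A.1.** *Let $D\ge2$ and $\eta'>0$. Suppose that certain subsets of the $F_j$, each with at most $k$ points, are declared marked by a Borel condition. Suppose that each $y_j$ has a rule such that every list of length $D$ defeating it at level $\eta'$ contains a marked set. If $H_\alpha>\eta'$ and $N\ge8D\Lambda_k$, then the sample contains a marked set with probability at least $1-\beta$.*

*Proof.* Choose $\eta''\in(\eta',H_\alpha)$. Any points $z_j\in\overline{Z_j}$ are at distance less than $\eta''-\eta'$ from the values $\phi(y_j)$ of some admissible decoder. Hence

$$\mu\Big(\bigcup_j\{x\in F_j:\ \|x-z_j\|>\eta'\}\Big)>\alpha.\tag{A.1}$$

Read an infinite independent sequence $X_1,X_2,\dots$ with law $\mu$. Keep one list for each $j$, initially empty, and let $z_j$ be the answer to the current list. Call step $t$ a *mistake* if $X_t$ lies in the union in (A.1). At a mistake, append $X_t$ to exactly one list, that of the least $j$ with $X_t\in F_j$ and $\|X_t-z_j\|>\eta'$.

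When a list reaches length $D$, it defeats its rule. Record at most $k$ of its indices that carry a marked set, and empty the list. The recorded index sets are pairwise disjoint, however the $F_j$ overlap.

By (A.1), each step is a mistake with conditional probability at least $\alpha$ given the past. So the number of mistakes in $t$ steps stochastically dominates $\operatorname{Bin}(t,\alpha)$.

Put $m=\max\{n,L\}$, and stop after $Q$ steps, where $Q$ is an independent Poisson variable of mean $4Dm/\alpha$. The number of mistakes then dominates a Poisson variable of mean $4Dm$. By Chernoff's bound it is at least $2Dm$, except with probability at most $e^{-Dm/2}\le e^{-L}$. The unfinished lists hold fewer than $Dn\le Dm$ points. In this case at least $m$ index sets have been recorded.

Now retain each index up to $Q$ independently with probability $p=(L/m)^{1/k}$. The recorded sets survive independently, each with probability at least $L/m$. Given at least $m$ of them, the probability that none survives is at most $e^{-L}$.

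Both $Q$ and the retention decisions are independent of the sequence. The retained points therefore have the law of $X_1,\dots,X_{Q'}$, where $Q'$ is an independent Poisson variable with mean

$$\sigma=4Dm^{1-1/k}L^{1/k}/\alpha.$$

We have $8L\le\sigma\le N/2$, so $\mathbb P(Q'>N)\le e^{-\sigma/3}\le e^{-L}$. Adding points preserves a marked set. The total failure probability is thus at most $3e^{-L}\le\beta$. ∎

### A.3 A Lower Bound for All Tests

**Lemma A.2.** *Let $0<\eta<\eta'$, $k\ge2$ and $m\ge1$. Let $T_0,\dots,T_m$ be disjoint sets with at most $M$ points each, and let each be an $\eta'$-witness at a listed measurement. Suppose that every $F_j$ meets at most one $T_i$, and that $r_{j,k-1}(F_j\cap T_i)\le\eta$ for all $i,j$. If $\alpha\le\alpha_0$ and $\beta\le1/16$, every $(\eta,\eta')$-test needs $N\ge c_0\Lambda_k(m)$. The constants $\alpha_0,c_0>0$ depend only on $k$ and $M$.*

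*Proof.* Write $T_i=\{t_{i,1},\dots,t_{i,M}\}$, with repetitions if necessary. For a probability vector $p\in\mathbb R^M$ put $\nu_i(p)=\sum_ap_a\delta_{t_{i,a}}$. Let $u$ be the uniform vector, and fix $x_0\in T_0$.

There is $\eta_1>\eta'$ such that every single-valued admissible decoder hallucinates with size $\eta_1$ on at least one point of each $T_i$. Also, $\beta\le1/16$ gives $L\le4\log(1/(4\beta))$.

*Step 1: matching moments.* Call a probability vector *sparse* if it has at most $k-1$ non-zero entries. Suppose that a homogeneous polynomial of degree $k-1$ vanishes on all sparse vectors. Then it vanishes on the positive orthant of every coordinate subspace of dimension at most $k-1$, and hence on that subspace. Each monomial involves at most $k-1$ variables, so the polynomial is zero.

By linear duality, there are finitely many sparse $p_l$ and real $a_l$ with

$$u^{\otimes(k-1)}=\sum_la_l\,p_l^{\otimes(k-1)}.$$

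Summing the entries gives $\sum_la_l=1$. With $\gamma=1/\sum_la_l^+\in(0,1]$, define the probability measures

$$\Pi_0=\gamma\sum_la_l^+\delta_{p_l},\qquad\Pi_1=\gamma\Big(\delta_u+\sum_la_l^-\delta_{p_l}\Big).$$

Draw $p$ from $\Pi_b$, and then take at most $k-1$ independent draws from $p$. The joint law of these draws does not depend on $b$. We set $\alpha_0=\gamma/(4M)$.

*Step 2: few sets.* The law $\delta_{x_0}$ has $H_0=0$. The law $(1-2M\alpha)\delta_{x_0}+2M\alpha\,\nu_1(u)$ has $H_\alpha\ge\eta_1$. Considering the sample made entirely of $x_0$ gives

$$\beta\ge(1-\beta)(1-2M\alpha)^N\ge\tfrac12e^{-4M\alpha N}.$$

So $N\ge L/(16M\alpha)$. This proves the lemma if $m\le8L/\gamma$, since then $\Lambda_k(m)\le9L/(\gamma\alpha)$. From now on assume $m>8L/\gamma$.

*Step 3: two random laws.* Put $\theta=2M\alpha/\gamma\le1/2$. For $b\in\{0,1\}$, draw $p^{(1)},\dots,p^{(m)}$ independently from $\Pi_b$, and let

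$$\mu=(1-\theta)\delta_{x_0}+\frac\theta m\sum_{i=1}^m\nu_i(p^{(i)}).$$

If $b=0$, each $F_j$ meets the support of $\mu$ in at most $k-1$ points of a single $T_i$. So $H_0(\mu)\le\eta$.

If $b=1$, more than $\gamma m/2$ of the vectors equal $u$, except with probability at most $e^{-\gamma m/8}$. Every decoder then hallucinates with size $\eta_1$ on a set of mass greater than $\frac{\gamma m}2\cdot\frac\theta{mM}=\alpha$. So $H_\alpha(\mu)>\eta'$.

Generate each sample point by first drawing the label $i\in\{0,\dots,m\}$ of its mixture component. The labels are independent of the $p^{(i)}$. Let $G$ be the event that no non-zero label occurs $k$ or more times. Given any labels in $G$, Step 1 shows that the sample has the same law for $b=0$ and $b=1$. Therefore

$$\mathbb P(G)=\mathbb P_0(G,\text{ alarm})+\mathbb P_1(G,\text{ no alarm})\le2\beta+e^{-\gamma m/8}.\tag{A.2}$$

*Step 4: collisions.* We use the Lovász local lemma [20, Lemma 5.1.1] in the following form. Suppose that each of $s$ events is mutually independent of all but at most $\Delta$ of the others, and has probability at most $x(1-x)^\Delta$ for some $x\in[0,1)$. Then the probability that none occurs is at least $(1-x)^s$.

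Put $\lambda=N\theta/m$, and suppose first that $\lambda\le\gamma/8$. For each $k$-subset of the sample indices, consider the event that its labels are equal and non-zero. This event has probability $\pi=m(\theta/m)^k$. We may take $\Delta=2N^{k-1}\ge k\binom{N-1}{k-1}$.

Since $\pi\Delta=2\theta\lambda^{k-1}\le1/4$, the local lemma applies with $x=2\pi\le1/4$. It gives

$$\mathbb P(G)\ge(1-2\pi)^{\binom Nk}\ge e^{-4\pi N^k/k!}\ge e^{-2m\lambda^k}.$$

Now $2\lambda^k\le\gamma/32$ and $\gamma m\ge8$, so $e^{-\gamma m/8}\le\frac12e^{-2m\lambda^k}$. By (A.2), $2m\lambda^k\ge\log(1/(4\beta))\ge L/4$.

Thus either $\lambda>\gamma/8$ or $\lambda^k\ge L/(8m)$. As $m\ge L$, both cases give $\lambda\ge\frac\gamma8(L/m)^{1/k}$. Consequently

$$N=\frac{\lambda m}\theta\ge\frac{\gamma^2}{16M}\cdot\frac{m^{1-1/k}L^{1/k}}\alpha\ge\frac{\gamma^2}{32M}\Lambda_k(m).\qquad∎$$

### A.4 Proof of Theorem 3.2

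(i) For each integer $i\ge1$, some single-valued admissible decoder hallucinates with size $H_0+1/i$ at the listed measurements only on a null set. Almost surely the sample avoids all these null sets. The decoders' values at $y_j$ then show that $r_j(F_j^N)\le H_0+1/i$ for all $i$ and $j$.

(ii) Mark the $\eta$-witnesses with at most $k$ points, and answer each list with its centre. Consider a list that defeats this rule at level $\eta'$ and contains no marked set. Its radius is at most $\rho_k(y_j,\eta)\le\eta'-\tau$.

Each answer is therefore within $\eta'-\tau$ of all the earlier points, but farther than $\eta'$ from the next point. So the points have pairwise distances greater than $\tau$, and there are at most $P(\tau)$ of them. Apply Lemma A.1 with $D=P(\tau)+1$.

(iii) Each $F_j$ contains a finite set $S$ with $r_{j,k-1}(S)\le\eta$ and $r_j(S)>\eta'+\tau$. By (2.3), $S$ contains an $\eta'$-witness with at most $P(\tau)$ points. Apply Lemma A.2 with $m=n-1\ge n/2$. ∎

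### A.5 Proof of Proposition 3.3

Centres of $S$ may be taken in a compact box containing $S$. The function $\mathbb E_{X\sim\nu}\|X-z\|^q$ is convex in $z$ and linear in $\nu$. By the minimax theorem, some law $\nu$ on $S$ satisfies $\operatorname{rad}(S)^q=\min_z\mathbb E\|X-z\|^q$. Minimising coordinate by coordinate, with independent copies $X^{(l)}$ of $X$, we obtain

$$\operatorname{rad}(S)^q=\sum_iw_iV_\infty(X_i)\le\kappa_{k,q}^q\sum_iw_iV_k(X_i)=\kappa_{k,q}^q\,\mathbb E\min_z\frac1k\sum_{l=1}^k\|X^{(l)}-z\|^q\le\kappa_{k,q}^q\operatorname{rad}_k(S)^q.$$

For sharpness, let $\xi$ have law $\pi$ on a finite set $A$. Index the coordinates by $\omega\in A^M$, with weights $\pi^{\otimes M}(\omega)$. Let $S=\{x_1,\dots,x_M\}$, where $x_l(\omega)=\omega_l$.

Every subset of $s$ points has radius $V_s(\xi)^{1/q}$. Indeed, for any centre $z$, the average of $\|x_l-z\|^q$ over the subset is at least $V_s(\xi)$. Conversely, take $z(\omega)$ to be the least minimiser of $\sum_l|\omega_l-t|^q$, where the sum runs over the subset. By symmetry, every term $\|x_l-z\|^q$ then equals $V_s(\xi)$.

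Thus $\operatorname{rad}(S)/\operatorname{rad}_k(S)=(V_M/V_k)^{1/q}$. The law of large numbers, applied uniformly for $t\in[\min A,\max A]$, gives $V_M\to V_\infty$. So no constant below $\kappa_{k,q}$ works. In particular $\kappa_{k,q}\le2$.

For $q=2$ we have $V_k=\frac{k-1}kV_\infty$. For $q=1$, let $G$ be the distribution function of $\xi$. Then

$$V_\infty=\int\min(G,1-G)\,dt,\qquad V_k=\int b(G)\,dt,\qquad b(p)=\tfrac1k\,\mathbb E\min(B,k-B),$$

where $B\sim\operatorname{Bin}(k,p)$. The function $b$ is a Bernstein polynomial of a concave function, so it is concave. It vanishes at $0$ and $1$. Hence $b(p)\ge2b(\frac12)\min(p,1-p)$, and so $V_k\ge2b(\frac12)V_\infty$. Equality holds when $\xi$ is a fair coin. Finally, for $p=\frac12$,

$$2b(\tfrac12)=1-\tfrac1k\,\mathbb E|2B-k|=1-4^{-m}\tbinom{2m}m.\qquad∎$$

### A.6 Proof of Theorem 3.4

Fix $\eta>0$, put $\eta'=c\eta$, and mark the $\eta$-witnesses with at most $k$ points. We verify the hypothesis of Lemma A.1 in each row. The lemma then gives $\mathbb P(\widehat H_k>\eta)\ge1-\beta$ whenever $c\eta<H_\alpha$. Letting $\eta$ increase to $H_\alpha/c$ proves the first inequality, which is trivial if $H_\alpha=0$. The other inequalities follow from (2.2) and Theorem 3.2(i).

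*Row A.* Answer each non-empty list with its first point. A defeating pair has distance greater than $\eta'=2\eta$, so it is a witness. Marking instead the pairs in some $F_j$ at distance greater than $\eta'$ gives the statement about diameters.

*Row B.* The rule keeps a $k$-tuple $(a_1,\dots,a_k)$ of points of the list, starting from $(x_1,\dots,x_1)$, and answers with the centre $z$ of this tuple. Let $\bar a$ be the mean of the tuple, and let

$$v=\frac1k\sum_i\|a_i-\bar a\|^2=\frac1{k^2}\sum_{i<l}\|a_i-a_l\|^2.$$

Each new point $x$ replaces the entry that makes the new value of $v$ largest, with ties broken by index.

Suppose that a defeating list of length $D$ contains no marked set. Then every tuple satisfies

$$\|z-\bar a\|^2+v=\frac1k\sum_i\|z-a_i\|^2\le\eta^2.\tag{A.3}$$

By Cauchy–Schwarz, $\sqrt{\frac{k+1}{k-1}v}+\sqrt{\eta^2-v}\le\eta\sqrt{\frac{2k}{k-1}}$. The next point therefore satisfies

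$$\|x-\bar a\|>c\eta-\sqrt{\eta^2-v}\ge\sqrt{\tfrac{k+1}{k-1}\,v}+\tau\eta.$$

Replacing $a_i$ by $x$ changes $k^2v$ by $\sum_{l\ne i}(\|x-a_l\|^2-\|a_i-a_l\|^2)$. The average of this change over $i$ is

$$(k-1)\|x-\bar a\|^2-(k+1)v>(k-1)\tau^2\eta^2.$$

Each replacement thus increases $v$ by more than $\tau^2\eta^2/(2k)$. After $D-1$ replacements we have $v>\eta^2$, which contradicts (A.3).

*Rows C–E.* In these rows $r_j=\operatorname{rad}$ on finite subsets of $F_j$. Indeed, a centre can be moved into $\overline{Z_j}$ without increasing its distance to any point of $Z_j$. In row C we use nearest-point projection onto $A\overline{Z_j}$, and for boxes we clip the coordinates.

By Proposition 3.3, a list with no marked set has radius at most $R=\kappa_{k,q}\eta$. It remains to give a rule that no list of length $D$ and radius at most $R$ defeats at level $\eta'=(1+\tau)R$. In each case, suppose that $x_1,\dots,x_D$ is such a list.

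*Rows C and D.* Answer with the centre. Let $z_t$ and $R_t\le R$ be the centre and radius of $x_1,\dots,x_t$. We have $\|x_{t+1}-z_t\|>(1+\tau)R$ and $\|x_{t+1}-z_{t+1}\|\le R$. Hence $\|z_{t+1}-z_t\|>\tau R\ge\tau R_{t+1}$.

Both centres are within $R_{t+1}$ of $x_1,\dots,x_t$. Using their midpoint as a centre gives $R_t\le(1-\delta_q(\tau))R_{t+1}$. Also $\|z_1-x_1\|=0$, so $R_2>R/2$. This yields the contradiction

$$R/2<R_2\le(1-\delta_q(\tau))^{D-2}R\le R/e.$$

*Row E.* Write $\overline{Z_j}=\prod_i[a_i,b_i]$. Let $\Omega$ be the disjoint union of these intervals, where the $i$th carries $w_i$ times Lebesgue measure. For $x$ in the box and measurable $p:\Omega\to[0,1]$, put

$$u_x(i,s)=\mathbf 1_{\{s<x_i\}},\qquad z(p)_i=a_i+\int_{a_i}^{b_i}p(i,s)\,ds.$$

Then $z(p)$ lies in the box, $\|x-x'\|=\int_\Omega|u_x-u_{x'}|$, and $\|x-z(p)\|\le\int_\Omega|u_x-p|$.

Let $h=1/\lceil2/\tau\rceil$ and $p_2=u_{x_1}$. For $t\ge2$, answer $x_1,\dots,x_{t-1}$ with $z(p_t)$. Obtain $p_{t+1}$ by clipping $p_t+h(2u_{x_t}-1)$ to $[0,1]$. Every $p_t$ takes values in $\{0,h,2h,\dots,1\}$.

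Let $z^*$ be the centre of the whole list. Put $g_t=|p_t-u_{z^*}|$ and $\Phi(g)=g(g+h)/(2h)$, so that $\Phi(g)-\Phi(g-h)=g$. At each point of $\Omega$ there are two cases.

- If $u_{x_t}=u_{z^*}$, then $|u_{x_t}-p_t|=g_t$ and $\Phi(g_{t+1})-\Phi(g_t)=-g_t$.
- Otherwise $|u_{x_t}-p_t|=1-g_t$ and $\Phi(g_{t+1})-\Phi(g_t)\le g_t+h$.

In both cases,

$$|u_{x_t}-p_t|+\Phi(g_{t+1})-\Phi(g_t)\le(1+h)\,|u_{x_t}-u_{z^*}|.$$

Integrate this inequality and sum it over $2\le t\le D$. Since $\int_\Omega\Phi(g_2)=\Phi(1)\|x_1-z^*\|\le R/h$, we get

$$(D-1)(1+\tau)R<(D-1)(1+h)R+R/h.$$

As $\tau-h\ge h$, this gives $D-1<h^{-2}$, contrary to the choice of $D$. ∎

### A.7 Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* The upper bounds follow from Theorem 3.4 with $\tau$ small enough, by raising an alarm when $\widehat H_k>\eta$.

For the lower bounds, it suffices to find a compact set $K$ and a finite set $T\subset K$ with

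$$r^K(T)>c\,r^K_{k-1}(T),\tag{A.4}$$

where the superscript means that centres range over $K$. Given such sets, choose $\eta>0$ with $r^K_{k-1}(T)\le\eta<r^K(T)/c$, and consider the problem

$$\mathcal M_1=K\times[0,2\epsilon n],\qquad\|(u,s)\|=\|u\|,\qquad f(u,s)=s,\qquad y_j=2\epsilon j.$$

The sets $F_j$ are disjoint. In both decoder classes, $Z_j$ is the product of $K$ with an interval, so it is convex or a box whenever $K$ is. Lemma A.2 applies to the $n$ sets $T\times\{y_j\}$, with $\eta'=c\eta$. We now exhibit (A.4) in each case.

(i) Take $k=2$, $K=[0,1]$ and $T=\{0,1\}$.

(ii) For $k=2$, use the same sets. For $k\ge3$, take $T$ from the sharpness of $\kappa_{k-1,q}>c$ in Proposition 3.3, and let $K$ be a compact box containing it.

(iii) Let $K$ be the unit sphere of $\mathbb R^k$. Any $k-1$ points of $K$ are orthogonal to a common unit vector, so $r^K_{k-1}(K)\le\sqrt2$. On the other hand, $r^K(K)=2$. If $c<\sqrt2$, a fine enough finite net $T$ satisfies (A.4).

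(iv) Let $K=T=\{0,1\}^d$, so that $r^K(T)=d$. Any $k-1$ points divide the coordinates into at most $2^{k-1}$ classes, on each of which every one of these points is constant. Choose a binary centre equal to $1$ on half of each class, rounded down. This gives $r^K_{k-1}(T)\le d/2+2^{k-2}$. If $c<2$, then (A.4) holds for large $d$. ∎

*Proof of Corollary 3.6.* A volume comparison gives $n\asymp\epsilon^{-s}$. The sets $Z_j$ are convex in both classes, so row C gives the upper bound, and $r_j=\operatorname{rad}$.

A regular simplex with $l$ vertices and edge length $a$ has radius $a\sqrt{(l-1)/(2l)}$. Let $T$ be the vertex set of a regular simplex in $\ker f$, centred at $0$, with $d_0+1$ vertices and $\operatorname{rad}_{k-1}(T)=\eta$. Then

$$c\eta<\operatorname{rad}(T)=\eta\sqrt{\frac{k-1}{k-2}\cdot\frac{d_0}{d_0+1}}<2\eta.$$

Inside the ball of radius $\eta$ concentric with the given ball, choose points $u_0,\dots,u_m$ whose images are pairwise at least $2\epsilon$ apart, with $m\asymp\epsilon^{-s}$. The sets $T_i=u_i+T$ lie in $\mathcal M_1$. Each is contained in some $F_j$, and no $F_j$ meets two of them. Lemma A.2 gives the lower bound. ∎

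## References

[1] D. Iagaru, N. M. Gottschling, A. C. Hansen and J. Garnier. On hallucinations in inverse problems: fundamental limits and provable assessment methods. arXiv:2605.13146, 2026.

[2] N. M. Gottschling, V. Antun, A. C. Hansen and B. Adcock. The troublesome kernel: on hallucinations, no free lunches, and the accuracy-stability tradeoff in inverse problems. *SIAM Review* 67, 2025.

[3] N. M. Gottschling, P. Campodonico, V. Antun and A. C. Hansen. On the existence of optimal multi-valued decoders and their accuracy bounds for undersampled inverse problems. arXiv:2311.16898, 2023.

[4] N. M. Gottschling, D. Iagaru, J. Gawlikowski and I. Sgouralis. Average kernel sizes: computable sharp accuracy bounds for inverse problems. arXiv:2510.10229, 2025.

[5] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[6] S. Dai, W. Ding, A. N. Bhagoji, D. Cullina, B. Y. Zhao, H. Zheng and P. Mittal. Characterizing the optimal 0–1 loss for multi-class classification with a test-time attacker. *NeurIPS*, 2023.

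[7] M. Henk. A generalization of Jung's theorem. *Geometriae Dedicata* 42, 1992.

[8] R. Brandenberg and S. König. No dimension independent core-sets for containment under homothetics. arXiv:1010.4229, 2010.

[9] S. A. Pichugov. Jung's constant for the space $L_p$. *Mathematical Notes* 43, 1988.

[10] A. Carmel, C. Guo, S. H.-C. Jiang and R. Krauthgamer. Coresets for 1-center in $\ell_1$ metrics. *ITCS*, 2025.

[11] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. *SODA*, 2003.

[12] N. Alon, S. Dar, M. Parnas and D. Ron. Testing of clustering. *SIAM Journal on Discrete Mathematics* 16, 2003.

[13] S. Chakraborty, R. Pratap, S. Roy and S. Saraf. Helly-type theorems in property testing. arXiv:1307.8268, 2013.

[14] R. Epstein and S. Silwal. Property testing of LP-type problems. arXiv:1911.08320, 2019.

[15] E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. arXiv:2012.03923, 2020.

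[16] O. Goldreich and D. Ron. On sample-based testers. *ACM Transactions on Computation Theory* 8, 2016.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[19] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39, 2009.

[20] N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[21] J. A. Clarkson. Uniformly convex spaces. *Transactions of the American Mathematical Society* 40, 1936.
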